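\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\vare}{\varepsilon}
\newcommand{\distrf}{\stackrel{\mathcal{D}_{\mathrm f}}{\longrightarrow}}
\newcommand{\distre}{\stackrel{\mathcal{D}}{=}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\numberwithin{equation}{section}
\theoremstyle{change}\theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
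\newtheorem{Cor}[Lem]{Corollary.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large On multiple scaling transitions for aggregation of
stationary randomized branching processes with immigration}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the conditionally centered partial sums, on a time scale $n$, of
$N$ independent copies of a stationary Galton--Watson process with immigration,
as $N$ and $n$ tend to infinity together. The offspring mean is random, with a
density of order $(1-a)^\beta$ near $a=1$. The standard aggregation models have
one critical growth rate of $N$. We show that there are two if the offspring
law is a thinning of a critical law with a power tail of index $p\in(1,2)$, the
immigration has a finite $p$-th moment, and $0<\beta<p$. The same happens, in
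an explicit range of $\beta$, for a class of finite variance offspring laws
whose dispersion grows near criticality. We find the finite dimensional limits
in all five regimes. Between the critical rates the limit is a stable L\'evy
process that neither iterated limit detects.

We then determine how many non-stable limits there can be. For independent
copies of an arbitrary sequence and $N=\lfloor n^\gamma\rfloor$, a
non-degenerate, stochastically continuous limit is stable and self-similar for
all but countably many $\gamma$. Conversely, every countable subset of
$(0,\infty)$ is the set of non-stable exponents of a branching process with
randomized offspring and immigration laws. Its stability index can be made
different at any two of the remaining exponents.
\end{abstract}

\section{Introduction and main results}

Robinson \cite{Rob} and Granger \cite{Gra} observed that averaging
autoregressive processes with random coefficients can produce long memory. The
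joint effect of aggregation over individuals and over time is described by
\begin{equation}\label{S}
 S^{(N,n)}_t:=\sum_{j=1}^N\sum_{k=1}^{\lfloor nt\rfloor}Y^{(j)}_k,\qquad t\geq0,
\end{equation}
where the $Y^{(j)}$ are independent copies of a stationary sequence $Y$. The
limit of \eqref{S} depends on how fast $N$ grows with $n$.

For network traffic models, Mikosch et al.\ \cite{MRRS} found a stable L\'evy
process under slow growth and fractional Brownian motion under fast growth.
Gaigalas and Kaj \cite{GK} found, for renewal inputs, a non-stable limit at the
critical rate. Leipus et al.\ \cite{LPS} proved this trichotomy for large
classes of shot-noise and regenerative processes. For random coefficient AR(1)
processes, Pilipauskait\.e and Surgailis \cite{PS14} obtained a different
trichotomy, in which the slow limit is a Brownian motion with random variance.
The infinite variance case is treated in \cite{PSS}. In each of these theorems
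there is at most one critical rate. Two change points are known for a planar
random grain field, which is dependent in both directions \cite{PS16}; see also
\cite{DP} for linear fields. The description of the limits of \eqref{S} for
general $Y$ was posed as an open problem in \cite[page 1014]{PS14}.

Barczy, Ned\'enyi and Pap took up this problem for count data. For randomized
INAR(1) processes they derived the iterated limits \cite{BNP17} and, in the
infinite mean case, simultaneous limits under a fast growth condition
\cite{BNP20}. Both papers point to general branching processes with
immigration as the wider setting.

We show that in this setting the trichotomy fails, and we determine how far it
can fail. A heavy-tailed or strongly overdispersed offspring law splits the
critical rate into two (Theorem \ref{five}). For any sequence $Y$, only
countably many polynomial rates can give a non-stable limit (Theorem
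\ref{count}). Randomized branching processes realize every countable set of
such rates (Theorem \ref{real} and Corollary \ref{char}).

\medskip

We write $\distrf$ for convergence of finite dimensional distributions and
$\distre$ for their equality. The symbols $\wedge$ and $\vee$ denote minimum
and maximum. Stable laws include Gaussian ones, and countable sets may be
finite. A \emph{test function} is a function
\[
 \varphi=\sum_{i=1}^r\theta_i\mathbf 1_{(t_{i-1},t_i]},\qquad
 0=t_0<t_1<\dots<t_r,\quad\theta_1,\dots,\theta_r\geq0,
\]
and we put $\bar\varphi:=\int\varphi$. The \emph{Laplace exponent} of a process
$V$ with $V_0=0$ is the map
\[
 \varphi\mapsto\log\EE\exp\Big\{-\sum_{i=1}^r\theta_i(V_{t_i}-V_{t_{i-1}})\Big\}.
\]
When finite, it determines the finite dimensional distributions. For
$\kappa\in(1,2]$, let $\cL^\kappa$ be the centered $\kappa$-stable L\'evy
process without negative jumps whose Laplace exponent is $\int\varphi^\kappa$.

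A Galton--Watson process with immigration satisfies
\[
 X_k=\sum_{i=1}^{X_{k-1}}\xi_{k,i}+\vare_k,
\]
where the offspring numbers $\xi_{k,i}\distre\xi$ and the immigration numbers
$\vare_k\distre\vare$ are independent and take non-negative integer values. If
$a:=\EE\xi<1$ and $\lambda:=\EE\vare<\infty$, it has a stationary version, with
mean $\lambda/(1-a)$. We set
\begin{equation}\label{RG}
 R(v):=\log\EE\ee^{-v(\xi-a)},\qquad G(v):=\log\EE\ee^{-v(\vare-\lambda)},
 \qquad v\geq0 .
\end{equation}
These functions are convex, with $0\leq R(v)\leq av$ and
$0\leq G(v)\leq\lambda v$.

In a \emph{randomized} process the laws of $\xi$ and $\vare$ are drawn once at
random, and given this draw $X$ is the stationary version. As in \cite{BNP20},
we then define $S^{(N,n)}$ by \eqref{S}, with $Y_k$ equal to $X_k$ minus its
conditional mean given the draw.

For the first theorem the immigration law is fixed, with mean $\lambda>0$. The
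offspring law is taken from a measurable family indexed by its mean
$a\in(0,1)$, and $R_a$ denotes the corresponding function in \eqref{RG}. The
random mean $\alpha$ has density
\begin{equation}\label{mix}
 \psi(a)(1-a)^\beta,\quad a\in(0,1),\qquad\text{where}\quad
 \lim_{a\uparrow1}\psi(a)=\psi_1\in(0,\infty).
\end{equation}
We assume that there are $p\in(1,2]$, $d>1$ and $c,C\in(0,\infty)$ such that,
with $q:=(p-1)d$,
\begin{itemize}
\item[(A1)] $R_a(v)\leq C(1-a)^{1-q}v^p$ and $G(v)\leq Cv^p$ for all
 $a\in(0,1)$ and $v>0$;
\item[(A2)] $R_a(v)\sim c(1-a)^{1-q}v^p$ as $a\uparrow1$, uniformly in
 $0<v\leq C'(1-a)^d$, for every fixed $C'$.
\end{itemize}
The condition on $G$ holds if $\EE\vare^p<\infty$. The two main examples,
checked in Appendix \ref{AppC}, are the following.

\smallskip
\noindent\emph{Heavy-tailed offspring.} Let $\chi$ be an offspring variable with
$\EE\chi=1$ and $\PP(\chi>k)\sim c_0k^{-p}$, where $1<p<2$ and $c_0>0$. Each
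individual survives with probability $\alpha$, and each survivor is replaced by
an independent copy of $\chi$ individuals. (The choice $\chi\equiv1$ would give
the INAR(1) process.) Here $d=1/(p-1)$, $q=1$ and $c=c_0\Gamma(2-p)/(p-1)$.

\smallskip
\noindent\emph{Overdispersed offspring.} Let $\mathrm{LF}(a,M)$ be the linear
fractional law with generating function
\[
 z\mapsto1-\frac{a(1-z)}{1+M(1-z)} .
\]
It has mean $a$ and variance $2aM+a(1-a)$, and it is Bernoulli for $M=0$. If
$M=(1-a)^{1-d}$ with $d>1$, then $p=2$, $q=d$ and $c=1$.

\smallskip
Put
\begin{gather*}
 \beta_*:=q+p-1=(p-1)(1+d),\qquad
 \gamma_1:=\frac{1+\beta}d,\qquad\gamma_2:=\beta+d,\\
 \kappa_1:=\frac{p(1+\beta)}{1+\beta_*},\qquad
 \kappa_2:=1+\frac\beta{1+d},\qquad
 \kappa_3:=p\wedge\Big(1+\frac\beta d\Big).
\end{gather*}
For $0<\beta<\beta_*$ we have $\gamma_1<1+\beta<\gamma_2$ and
$\kappa_1<\kappa_2<\kappa_3$. In the heavy-tailed example $\beta_*=p$.

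To describe the limits, let $x>0$, $\sigma\geq0$ and $m(y):=xy+\sigma y^p$ for
$y\geq0$. Let $m^{-1}$ be the inverse function of $m$. Let $y(\cdot)$ be the
non-negative solution of
\begin{equation}\label{ode}
 -y'(t)=\varphi(t)-m(y(t))\quad\text{for a.e.\ }t\in\RR,\qquad
 y(t)=0\quad\text{for }t\geq t_r .
\end{equation}
Define
\begin{gather*}
 Q_\infty(x,\sigma;\varphi):=\int_\RR m^{-1}(\varphi(t))^p\,\dd t,\qquad
 Q_1(x,\sigma;\varphi):=\int_\RR y(t)^p\,\dd t,\\
 Q_0(x,\sigma;\varphi):=\int_0^{\bar\varphi}\frac{y^p}{m(y)}\,\dd y,
\end{gather*}
and, for $\tau\in\{0,1,\infty\}$ and $b\in\{0,1\}$,
\[
 K_{\tau,b}(x):=\lambda c\,x^{-q}\,Q_\tau(x,bc\,x^{1-q};\varphi).
\]
Let $\Pi_\mu$ be a Poisson point process on $(0,\infty)$ with intensity
$\mu\psi_1x^\beta\,\dd x$. We use four limit objects. The existence of the last
three is part of the theorem.
\begin{itemize}
\item $W:=\lambda c\sum_{x\in\Pi_1}x^{-1-\beta_*}$, a positive stable variable
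 of index $\kappa_1/p$, taken independent of $\cL^p$.
\item $\cU^\mu$, which given $\Pi_\mu$ is the L\'evy process with Laplace
 exponent $\sum_{x\in\Pi_\mu}K_{\infty,1}(x)$.
\item $\cT^\mu$, the process with Laplace exponent
 $\mu\psi_1\int_0^\infty K_{1,1}(x)x^\beta\,\dd x$.
\item $\cF$, the $p$-stable process with Laplace exponent
 \[
  \psi_1\int_0^\infty K_{1,0}(x)x^\beta\,\dd x
  =\lambda c\psi_1\int_0^\infty\!\!\int_\RR
   \Big(\int_t^\infty\ee^{-x(u-t)}\varphi(u)\,\dd u\Big)^p\dd t\;
   x^{\beta-q}\,\dd x .
 \]
\end{itemize}

\begin{Thm}\label{five}
Assume \eqref{mix}, {\rm(A1)}, {\rm(A2)} and $0<\beta<\beta_*$. Let
$n\to\infty$ and $N=N_n\to\infty$, and write $S=S^{(N,n)}$.
\begin{enumerate}
\item[\rm(i)] If $N/n^{\gamma_1}\to0$, then
 $n^{-1/p}N^{-1/\kappa_1}S\distrf W^{1/p}\cL^p$.
\item[\rm(ii)] If $N/n^{\gamma_1}\to\mu\in(0,\infty)$, then
 $n^{-1-1/d}S\distrf\cU^\mu$.
\item[\rm(iii)] If $N/n^{\gamma_1}\to\infty$ and $N/n^{\gamma_2}\to0$, then
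 $(C_2Nn)^{-1/\kappa_2}S\distrf\cL^{\kappa_2}$.
\item[\rm(iv)] If $N/n^{\gamma_2}\to\mu\in(0,\infty)$, then
 $n^{-1-d}S\distrf\cT^\mu$.
\item[\rm(v)] If $N/n^{\gamma_2}\to\infty$, then
 \begin{align*}
  n^{-1+(\beta-q)/p}N^{-1/p}S&\distrf\cF&&\text{if }\beta>q,\\
  n^{-1}\big(p^{-1}\lambda c\psi_1N\log(N^{1/\gamma_2}/n)\big)^{-1/p}S
   &\distrf(t\cL^p_1)_{t\geq0}&&\text{if }\beta=q,\\
  n^{-1}(C_3N)^{-1/\kappa_3}S&\distrf(t\cL^{\kappa_3}_1)_{t\geq0}
   &&\text{if }\beta<q.
 \end{align*}
\end{enumerate}
Here, with $\mathrm B$ denoting the Beta function,
\[
 C_2:=\frac{\lambda\psi_1p\,c^{\beta/\beta_*}}{(p-1)(1+\beta+d)}\,
 \mathrm B\Big(1-\frac\beta{\beta_*},\frac{p\beta}{\beta_*}\Big),\qquad
 C_3:=\frac{\pi\lambda\psi_1c^{\beta/q}}{\kappa_3\,q\sin(\pi\beta/q)} .
\]
The limits in {\rm(i)}, {\rm(iii)} and {\rm(v)} are stable, with indices
$\kappa_1$, $\kappa_2$ and $\kappa_3$. The variables $\cU^\mu_1$ and
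$\cT^\mu_1$ are not stable.
\end{Thm}

The process $\cF$ is self-similar with exponent $1-(\beta-q)/p$. For $p=2$ it
is a fractional Brownian motion, and for $p<2$ it is a totally skewed version
of the process in \cite[(2.6)]{PSS}.

In the overdispersed example with $d<\beta<d+1$ and $\EE\vare^2<\infty$, the
process $X$ has finite variance. Its three stable limits are then a Brownian
motion with random variance, a stable L\'evy process and a fractional Brownian
motion. Thus one model exhibits both the slow limit of \cite{PS14} and the slow
limit of \cite{MRRS}.

By a diagonal argument, a non-degenerate iterated limit is also a simultaneous
limit along a very slow or a very fast sequence. Hence neither order of
iteration detects regime (iii).

\begin{Rem}
The two rates have the following heuristic explanation. A copy with small
$\delta=1-\alpha$ is dominated by large families of single immigrants. They
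arrive at rate $\delta^d$ and live for about $\delta^{-1}$ generations. Since
$d>1$, the gaps between them are much longer than their lives.

At $N\approx n^{\gamma_1}$, the time scale $n$ equals the gap in the most
critical copy, for which $\delta\approx N^{-1/(1+\beta)}$. Above this rate the
random coefficients average out. At $N\approx n^{\gamma_2}$, the time scale
equals the life span of the largest family in the whole panel. From this rate
on, the increments of the limit are dependent again.

Offspring laws whose variance tends to a finite positive limit as $a\uparrow1$
correspond formally to $d=1$, where the two rates coincide. Theorem \ref{five}
covers neither that case nor Bernoulli offspring.
\proofend
\end{Rem}

We turn to the general problem. Let $Y$ be any sequence of real random
variables. Call $\gamma>0$ a \emph{limit exponent} if there are numbers
$A_\gamma(n)>0$ such that
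\begin{equation}\label{limexp}
 A_\gamma(n)^{-1}S^{(\lfloor n^\gamma\rfloor,n)}\distrf V^\gamma
 \qquad\text{as }n\to\infty,
\end{equation}
where $V^\gamma$ is stochastically continuous and $V^\gamma_1$ is
non-degenerate. By the convergence of types theorem, $V^\gamma$ is unique up to
a positive factor.

\begin{Thm}\label{count}
For all limit exponents $\gamma$ outside a countable set, $V^\gamma$ is
strictly stable and self-similar.

Suppose in addition that \eqref{limexp} holds with $A_\gamma(n)=n^{H(\gamma)}$
on an open interval of limit exponents. Then, at every point of this interval
which is outside the countable set and at which $H$ is differentiable, the
stability index is $1/H'(\gamma)$ and the self-similarity exponent is
$H(\gamma)-\gamma H'(\gamma)$.
\end{Thm}

This is a theorem of Lamperti type \cite{Lam}. When the limit is assumed to
exist and to be the same for all growth rates, self-similarity in each
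coordinate was proved for random fields by Davydov and Paulauskas \cite{DaP}.
At a single rate one only gets a joint scaling in time and in the number of
copies; see \cite{BKP,LPS}. Theorem \ref{count} assumes no relation between the
limits at different rates.

By Theorem \ref{count}, the tangent $\gamma\mapsto\eta+\gamma/\kappa$ of $H$
records the stability index $\kappa$ and the self-similarity exponent $\eta$.
The usual long memory range for infinite variance stable processes is
\[
 \mathbb D:=\{(\kappa,\eta):1<\kappa<2,\ 1/\kappa<\eta<1\}.
\]
Let $J\subset(0,\infty)$ be an open interval. We call $H:J\to(1,\infty)$
\emph{admissible} if it has the following two properties.
\begin{itemize}
\item It has one-sided derivatives at every point.
\item For every compact $J'\subset J$, the chords of the graph of $H$ over $J'$,
 written as $\gamma\mapsto\eta+\gamma/\kappa$, have their parameters
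 $(\kappa,\eta)$ in a compact subset of $\mathbb D$.
\end{itemize}

\begin{Thm}\label{real}
Let $H:J\to(1,\infty)$ be admissible. There is a randomized Galton--Watson
process with linear fractional offspring, Poisson immigration and conditional
mean $1$ for which every $\gamma\in J$ is a limit exponent, with
$A_\gamma(n)=n^{H(\gamma)}$, and the following hold.
\begin{enumerate}
\item[\rm(i)] If $H$ is differentiable at $\gamma$, then $V^\gamma$ is strictly
 stable with index $1/H'(\gamma)$ and self-similar with exponent
 $H(\gamma)-\gamma H'(\gamma)$.
\item[\rm(ii)] If $H$ is not differentiable at $\gamma$, then $V_1^\gamma$ is
 not stable.
\end{enumerate}
If $H(\gamma)<1+\gamma/2$ on $J$, the process can be chosen with finite
variance.
\end{Thm}

\begin{Cor}\label{char}
For $E\subset(0,\infty)$ the following are equivalent.
\begin{enumerate}
\item[\rm(a)] There is a stationary sequence for which every $\gamma>0$ is a
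 limit exponent, and $V^\gamma$ is non-stable exactly when $\gamma\in E$.
\item[\rm(b)] $E$ is countable.
\end{enumerate}
In {\rm(a)} one can take a centered randomized Galton--Watson process with
immigration whose stability index is strictly decreasing on
$(0,\infty)\setminus E$.
\end{Cor}

A stability index that varies continuously with the growth rate is known for
exponentially many random exponentials \cite{BBM}, and for exponentially many
supercritical branching processes in random environments \cite{JV}. Corollary
\ref{char} produces this effect with stationary summands and polynomial rates.

The proofs in \cite{BNP20} use an explicit characteristic function, which is
not available for general offspring laws. We use instead the following formula
for a single process, in which every term is non-negative.

\begin{Pro}\label{Lap}
Let $X$ be a stationary Galton--Watson process with offspring mean
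$a=1-\delta\in(0,1)$ and immigration mean $\lambda<\infty$. Let
$(\theta_k)_{k\in\ZZ}$ be non-negative with finite support. Define $v_l:=0$ for
$l$ beyond this support, and
\begin{equation}\label{rec}
 v_l=\theta_l+av_{l+1}-R(v_{l+1}),\qquad l\in\ZZ .
\end{equation}
Then $0\leq v_l\leq\sum_{k\geq l}a^{k-l}\theta_k$, and
\begin{equation}\label{formula}
 \log\EE\exp\Big\{-\sum_k\theta_k\Big(X_k-\frac\lambda\delta\Big)\Big\}
 =\sum_{l\in\ZZ}\Big(\frac\lambda\delta R(v_l)+G(v_l)\Big)
 \leq\frac\lambda\delta\sum_k\theta_k .
\end{equation}
\end{Pro}

Section \ref{Proofs} proves Proposition \ref{Lap}, then the three theorems and
the corollary. Appendix \ref{AppA} gives a continuity theorem for Laplace
transforms. Appendix \ref{AppB} finds the scaling limits of \eqref{rec}, and
Appendix \ref{AppC} contains the estimates for the particular laws.

\section{Proofs}\label{Proofs}

The letter $C$ denotes finite constants that may change from line to line. They
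depend on a test function only through upper bounds for $\max_i\theta_i$ and
$t_r$. We often omit the index $n$.

\medskip
\noindent{\bf Proof of Proposition \ref{Lap}.}
The stationary process has the standard representation
\[
 X_k=\sum_{l\leq k}\sum_{i=1}^{\vare_l}Z^{(l,i)}_{k-l},
\]
where the $Z^{(l,i)}$ are independent copies of the Galton--Watson process $Z$
with $Z_0=1$, independent of the $\vare_l$. Put
$v_l:=-\log\EE\exp\{-\sum_{k\geq l}\theta_kZ_{k-l}\}$. Conditioning on $Z_1$
gives $\ee^{-v_l}=\ee^{-\theta_l}\EE\ee^{-v_{l+1}\xi}$, which is \eqref{rec}.
Jensen's inequality gives the bound on $v_l$, so $\sum_lv_l<\infty$.

By independence,
\[
 \log\EE\exp\Big\{-\sum_k\theta_kX_k\Big\}
 =\sum_l\log\EE\ee^{-v_l\vare}=\sum_l(G(v_l)-\lambda v_l).
\]
Summing \eqref{rec} over $l$ yields
$\delta\sum_lv_l=\sum_l\theta_l-\sum_lR(v_l)$, and the identity in
\eqref{formula} follows. The inequality holds because $X\geq0$.
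\proofend

We always apply the proposition with the weights $\varphi(k/n)/A$, $k\in\ZZ$,
where $A>0$ is the normalization. The left-hand side of \eqref{formula} is then
the conditional Laplace exponent of $S^{(1,n)}/A$. The bound on $v_l$ gives
$\sum_lv_l\leq Cn/(A\delta)$ and
\begin{equation}\label{vb}
 \max_lv_l\leq C\,\frac{n\wedge\delta^{-1}}A,\qquad
 \sum_lv_l^p\leq\frac{Cn}{A\delta}\Big(\frac{n\wedge\delta^{-1}}A\Big)^{p-1}.
\end{equation}

\medskip
\noindent{\bf Proof of Theorem \ref{five}.}
Let $\Lambda_n(\delta)$ be the quantity \eqref{formula} for a copy with
$\alpha=1-\delta$. Given the coefficients, $S/A$ is centered and has Laplace
exponent $\sum_{j\leq N}\Lambda_n(1-\alpha^{(j)})$. We show that this sum
converges almost surely in a suitable coupling.

\smallskip
\emph{Step 1: one copy.} By \eqref{formula}, (A1) and \eqref{vb},
\begin{equation}\label{bound}
 0\leq\Lambda_n(\delta)\leq\frac{Cn}{A\delta}
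 \min\Big\{1,\ \delta^{-q}\Big(\frac{n\wedge\delta^{-1}}A\Big)^{p-1}\Big\},
 \qquad\delta\in(0,1).
\end{equation}
For a scale $s=s_n\to0$ put
\[
 \rho:=\frac{n\wedge s^{-1}}A,\qquad b_n:=\rho^{p-1}s^{-q},\qquad
 D:=\frac{nb_n}{As}=(n\vee s^{-1})s^{-q}\rho^p,\qquad\nu:=Ns^{1+\beta}.
\]
Suppose that $b_n\to b\in\{0,1\}$, and that either $ns\to\tau\in\{0,\infty\}$
or $ns=\tau=1$.

Let $\delta/s\to x>0$. Then $\rho=b_n^{1/(p-1)}s^d=O(\delta^d)$, so (A2) gives
\[
 \frac{R_{1-\delta}(\rho y)}{s\rho}\to bc\,x^{1-q}y^p
\]
locally uniformly in $y\geq0$. Since $q>0$, we also have
$\lambda\delta^{-1}R_{1-\delta}(v)+G(v)\sim\lambda c\,\delta^{-q}v^p$
uniformly in $0<v\leq C\rho$. Lemma \ref{limrec} therefore yields
\begin{equation}\label{one}
 \Lambda_n(\delta)/D\to K_{\tau,b}(x)\qquad\text{whenever }\delta/s\to x>0 .
\end{equation}

In the same notation, \eqref{bound} reads
\begin{equation}\label{dom}
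 \frac{\Lambda_n(xs)}D\leq\frac Cx\min\Big\{\frac1{b_n},\
 x^{-q}\Big(\frac{n\wedge(xs)^{-1}}{n\wedge s^{-1}}\Big)^{p-1}\Big\},
 \qquad0<x<1/s .
\end{equation}
The second entry of the minimum is at most $x^{-\beta_*}$ if $ns\geq1$, and at
most $x^{-q}$ if $ns\leq1$.

\smallskip
\emph{Step 2: summation over the copies.} We use the order statistics coupling
of LePage et al.\ \cite{LWZ}. Let $\Delta$ be the quantile function of
$1-\alpha$. By \eqref{mix},
\[
 \Delta(u)\sim\Delta_0(u):=\big((1+\beta)u/\psi_1\big)^{1/(1+\beta)}
 \qquad\text{as }u\downarrow0,
\]
and hence $\Delta/\Delta_0$ is bounded away from $0$ on $(0,1)$.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process.
The law of $S$ does not change if the numbers $1-\alpha^{(j)}$ are replaced by
\[
 \delta_{N,j}:=\Delta(\Gamma_j/\Gamma_{N+1}),\qquad j\leq N.
\]
Fix a realization with $\Gamma_j/j\to1$. Constants may now depend on it. There
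is $c'>0$ such that
\begin{equation}\label{order}
 \delta_{N,j}\geq c'(j/N)^{1/(1+\beta)}\quad\text{for all }j\leq N,\qquad
 \delta_{N,j}\sim\Delta_0(\Gamma_j/N)\quad\text{if }j/N\to0 .
\end{equation}
We distinguish two situations.

Suppose first that $\nu\to\mu\in(0,\infty)$, $D=1$ and $\tau=\infty$. Then
$\delta_{N,j}/s\to\Delta_0(\Gamma_j/\mu)$ for each $j$, and these limits form a
copy of $\Pi_\mu$. By \eqref{dom} and \eqref{order},
$\Lambda_n(\delta_{N,j})\leq Cj^{-(1+\beta_*)/(1+\beta)}$, which is summable.
Hence \eqref{one} gives
\begin{equation}\label{poi}
 \sum_{j\leq N}\Lambda_n(\delta_{N,j})\to\sum_{x\in\Pi_\mu}K_{\infty,b}(x).
\end{equation}

Suppose next that $\nu\to\infty$ and $\nu D\to\mu\in(0,\infty)$. Suppose also
that the right-hand side of \eqref{dom} is eventually at most $Cf(x)$, where
$f$ is non-increasing and $\int_0^\infty f(x)x^\beta\,\dd x<\infty$. Write
\[
 \sum_{j\leq N}\Lambda_n(\delta_{N,j})
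 =\nu D\int_0^{N/\nu}\frac{\Lambda_n(\delta_{N,\lceil u\nu\rceil})}D\,\dd u .
\]
By \eqref{order}, the ratio $\delta_{N,\lceil u\nu\rceil}/s$ tends to
$\Delta_0(u)$ and is at least $c'u^{1/(1+\beta)}$. Dominated convergence and
the substitution $x=\Delta_0(u)$ give
\begin{equation}\label{lln}
 \sum_{j\leq N}\Lambda_n(\delta_{N,j})\to
 \mu\psi_1\int_0^\infty K_{\tau,b}(x)x^\beta\,\dd x<\infty .
\end{equation}

For the fixed realization, \eqref{poi} and \eqref{lln} hold for every test
function. By Lemma \ref{cont}, the conditional finite dimensional distributions
of $S/A$ converge to those with the limiting Laplace exponent. Averaging over
$(\Gamma_j)$ gives unconditional convergence.

\smallskip
\emph{Step 3: the scales.} We make the following choices.
\begin{center}\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l|c|c|l}
case&$A$&$s$&$\tau$&$b$&$\nu$ and $D$\\\hline
(i)&$n^{1/p}N^{1/\kappa_1}$&$N^{-1/(1+\beta)}$&$\infty$&$0$&$\nu=1$, $D=1$\\
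(ii)&$n^{1+1/d}$&$n^{-1/d}$&$\infty$&$1$&$\nu\to\mu$, $D=1$\\
(iii)&$(Nn)^{1/\kappa_2}$&$(Nn)^{-1/(1+\beta+d)}$&$\infty$&$1$&
 $\nu\to\infty$, $\nu D=1$\\
(iv)&$n^{1+d}$&$1/n$&$1$&$1$&$\nu\to\infty$, $\nu D\to\mu$\\
(v), $\beta>q$&$n^{1-(\beta-q)/p}N^{1/p}$&$1/n$&$1$&$0$&
 $\nu\to\infty$, $\nu D=1$\\
(v), $\beta<q$&$nN^{1/\kappa_3}$&$N^{-1/\gamma_2}$&$0$&$1$&
 $\nu\to\infty$, $\nu D=1$
\end{tabular}
\end{center}
The entries follow by substitution, as we now indicate.

In (i) we have $ns^d\to\infty$ and $b_n=(ns^d)^{-(p-1)/p}$. In (v) with
$\beta>q$ we have $b_n=(n^{\gamma_2}/N)^{(p-1)/p}$. In the other rows
$\rho=s^d$, so $b_n=1$. In (iii),
\[
 (ns)^{1+\beta+d}=n^{\gamma_2}/N,\qquad\nu^{1+\beta+d}=(N/n^{\gamma_1})^d .
\]
In the two rows with $s=1/n$ we have $\nu\to\infty$ because
$\gamma_2>1+\beta$. In the last row $\nu=s^{1-d}$.

By \eqref{dom}, we may take
\[
 f(x)=\begin{cases}
  x^{-1}(1\wedge x^{-\beta_*})&\text{in (iii) and (iv)},\\
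  x^{-1}(x^{-q}\wedge x^{-\beta_*})&\text{in (v) with }\beta>q,\\
  x^{-1}(1\wedge x^{-q})&\text{in (v) with }\beta<q.
 \end{cases}
\]
Each of these is integrable against $x^\beta\,\dd x$ in its case. So Step 2
applies to every row.

\smallskip
\emph{Step 4: identification of the limits.} The limits $\cU^\mu$, $\cT^\mu$
and $\cF$ are obtained directly. In (i) we have
$K_{\infty,0}(x)=\lambda c\,x^{-1-\beta_*}\int\varphi^p$, so the conditional
Laplace exponent is $W\int\varphi^p$. The process $W^{1/p}\cL^p$ is
$\kappa_1$-stable because $W$ is $(\kappa_1/p)$-stable.

For (iii), fix $\theta>0$ and write the solution of
$xy+cx^{1-q}y^p=\theta$ as $y=x^dz$. Then $x^{1+d}=\theta/(z+cz^p)$, so $z$ is
a decreasing function of $x$. Fubini's theorem and the substitution
$u=cz^{p-1}$ give
\begin{align*}
 \int_0^\infty cx^{\beta-q}y^p\,\dd x
 &=\int_0^\infty cz^px^{\beta+d}\,\dd x
 =\frac{\theta^{\kappa_2}}{1+\beta+d}
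   \int_0^\infty\frac{cpz^{p-1}}{(z+cz^p)^{\kappa_2}}\,\dd z\\
 &=\frac{p\,c^{\beta/\beta_*}\theta^{\kappa_2}}{(p-1)(1+\beta+d)}
   \int_0^\infty\frac{u^{-\beta/\beta_*}}{(1+u)^{\kappa_2}}\,\dd u
 =\frac{C_2}{\lambda\psi_1}\,\theta^{\kappa_2}.
\end{align*}
Hence the limit in \eqref{lln} is $C_2\int\varphi^{\kappa_2}$.

For (v) with $\beta<q$, the limit is
\[
 \lambda\psi_1\int_0^{\bar\varphi}\!\!\int_0^\infty
  \frac{cy^{p-1}x^{\beta-1}}{x^q+cy^{p-1}}\,\dd x\,\dd y
 =\frac{\pi\lambda\psi_1}{q\sin(\pi\beta/q)}
  \int_0^{\bar\varphi}(cy^{p-1})^{\beta/q}\,\dd y
 =C_3\bar\varphi^{\,\kappa_3}.
\]
This proves the claim, because $(t\cL^\kappa_1)_{t\geq0}$ has Laplace exponent
$\bar\varphi^{\,\kappa}$.

\smallskip
\emph{Step 5: case {\rm(v)} with $\beta=q$.} Now $\gamma_2=pd$. Put
\[
 s_0:=N^{-1/\gamma_2},\qquad L:=\log\frac1{ns_0}\to\infty,\qquad
 A:=n(NL)^{1/p}=ns_0^{-d}L^{1/p}.
\]
Let $j_1:=Ns_0^{1+\beta}=s_0^{1-d}$ and $j_2:=Nn^{-1-\beta}$. Then
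$j_1\to\infty$ and $\log(j_2/j_1)=(1+\beta)L$. By \eqref{bound} and
\eqref{order},
\[
 \Lambda_n(\delta_{N,j})\leq
  \frac C{j_1L^{1/p}}\Big(\frac{j_1}j\Big)^{\frac1{1+\beta}}
 \qquad\text{and}\qquad
 \Lambda_n(\delta_{N,j})\leq
  \frac C{jL}\Big(1\wedge\frac{j_2}j\Big)^{\frac{p-1}{1+\beta}} .
\]
By the first bound, the terms with $j\leq j_1$ contribute $O(L^{-1/p})$. By the
second, the terms with $j>j_2/L$ contribute $O(L^{-1}\log L)$.

Let $j=j_n$ be any sequence in $(j_1,j_2/L]$, and put
$\delta:=\delta_{N,j}\sim\Delta_0(j/N)$. Then $n\delta\to0$ and
$n/(A\delta^d)=L^{-1/p}(s_0/\delta)^d\to0$. So \eqref{one} applies with
$s=\delta$, $x=1$ and $\tau=b=0$. Here
\[
 D=\frac{\delta^{-1-\beta}}{NL}\sim\frac{\psi_1}{(1+\beta)jL},\qquad
 K_{0,0}(1)=\frac{\lambda c}p\,\bar\varphi^{\,p}.
\]
Since the sequence $j_n$ was arbitrary, these asymptotics are uniform in
$j\in(j_1,j_2/L]$. The sum of $1/j$ over this range is asymptotic to
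$(1+\beta)L$. Therefore
\[
 \sum_{j\leq N}\Lambda_n(\delta_{N,j})\to
 p^{-1}\lambda c\psi_1\bar\varphi^{\,p},
\]
and we conclude as in Step 2.

\smallskip
\emph{Step 6: the critical limits are not stable.} The laws of $\cU^\mu_1$,
$\mu>0$, form a convolution semigroup. If one of them were stable, all of them
would be of the same type.

Take $\mu_k\to0$ or $\mu_k\to\infty$, let $n_k$ increase fast enough, and put
$N=\lfloor\mu_kn_k^{\gamma_1}\rfloor$. Steps 1--5 are valid along subsequences.
Comparing (ii) with (i) in the first case, and with (iii) in the second, we see
that suitable multiples of $\cU^{\mu_k}_1$ converge to a non-degenerate stable
law. Its index is $\kappa_1$ in the first case and $\kappa_2$ in the second. As
$\kappa_1\neq\kappa_2$, this contradicts the convergence of types theorem.

The same argument with (iii), (iv), (v) and $\kappa_2\neq\kappa_3$ applies to
$\cT^\mu_1$.
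\proofend

\noindent{\bf Proof of Theorem \ref{count}.}
We use the following standard fact. Suppose that sums of $N_i\to\infty$
independent, identically distributed random vectors converge in law to $V$.
Then $V$ is infinitely divisible. If $N_i'/N_i\to u\in(0,\infty)$, then the sums
of $N_i'$ of the same vectors converge to the convolution power $V^{*u}$.

\smallskip
\emph{Step 1: the exceptional set.} Fix a normalization for each limit exponent
$\gamma$. Let $P_n(\gamma)$ and $P(\gamma)$ be the laws of the two sides of
\eqref{limexp}, restricted to rational times. They belong to a separable metric
space of probability measures, whose metric $\varrho$ induces weak convergence.

For each $i\in\NN$, cover this space by sets $B_{i,j}$, $j\in\NN$, of diameter
at most $1/i$. For $l\in\NN$, let $E_{i,j,l}$ be the set of limit exponents
$\gamma$ such that
\[
 P(\gamma)\in B_{i,j}\qquad\text{and}\qquad
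 \varrho(P_n(\gamma),P(\gamma))\leq1/i\quad\text{for all }n\geq l .
\]
For each $i$, these sets cover all limit exponents.

Any subset of $\RR$ has only countably many points that are isolated from the
right. We declare these points exceptional, for all the sets $E_{i,j,l}$. This
device is familiar from the proof that a real function has only countably many
corners.

\smallskip
\emph{Step 2: stability.} Let $\gamma$ be non-exceptional, put $V:=V^\gamma$,
and let $k\geq2$ be an integer. For each $i$ choose $j$ and $l$ with
$\gamma\in E_{i,j,l}$. Then choose $\gamma_i\in(\gamma,\gamma+1/i)$ in the same
set, so close to $\gamma$ that
\[
 n_i:=\lfloor k^{1/(\gamma_i-\gamma)}\rfloor\geq l .
\]
It follows that $n_i\to\infty$, that $n_i^{\gamma_i-\gamma}\to k$, and that
$\varrho(P_{n_i}(\gamma_i),P(\gamma))\leq2/i$.

Put $S_i:=S^{(\lfloor n_i^{\gamma_i}\rfloor,n_i)}$. At rational times,
\[
 S_i/A_{\gamma_i}(n_i)\distrf V\qquad\text{and}\qquad
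 S_i/A_\gamma(n_i)\distrf V^{*k},
\]
the second convergence by the fact recalled above. By the convergence of types
theorem at $t=1$, the ratio $A_{\gamma_i}(n_i)/A_\gamma(n_i)$ tends to some
$c_k\in(0,\infty)$. Hence $V^{*k}\distre c_kV$ at rational times, and then at
all times by stochastic continuity.

Since $k$ is arbitrary, $V$ is strictly stable, and $c_k=k^{1/\kappa}$ for some
$\kappa\in(0,2]$; see \cite[Section VI.1]{Fel}. Consequently
$V^{*u}\distre u^{1/\kappa}V$ for all $u>0$.

\smallskip
\emph{Step 3: self-similarity.} Put $S_n':=S^{(\lfloor(kn)^\gamma\rfloor,kn)}$.
Since $S^{(N,kn)}_t=S^{(N,n)}_{kt}$,
\[
 S_n'/A_\gamma(kn)\distrf V\qquad\text{and}\qquad
 S_n'/A_\gamma(n)\distrf(k^{\gamma/\kappa}V_{kt})_{t\geq0}.
\]
Taking $t=1$ shows that $A_\gamma(kn)/A_\gamma(n)$ is bounded. Taking $t=1/k$
shows that it is bounded away from $0$. Hence $(V_{kt})_t\distre e(k)V$ for
some $e(k)>0$.

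It follows that $(V_{ut})_t\distre e(u)V$ for all rational $u>0$, with a
multiplicative function $e$. By stochastic continuity $e$ is continuous at $1$,
so $e(u)=u^\eta$ for some $\eta$. The relation then extends to all $u>0$.

\smallskip
\emph{Step 4: power normalizations.} Let $A_\gamma(n)=n^{H(\gamma)}$ near
$\gamma$, and let $H$ be differentiable at $\gamma$. Then
\[
 c_k=\lim_{i\to\infty}n_i^{H(\gamma_i)-H(\gamma)}=k^{H'(\gamma)},\qquad
 e(k)=k^{H(\gamma)-\gamma/\kappa}.
\]
This gives the stated values of $\kappa$ and $\eta$.
\proofend

\noindent{\bf Proof of Theorem \ref{real}.}
Throughout this proof $p=2$. An admissible $H$ is continuous and strictly
increasing, and $H(g)<1+g$ for all $g\in J$.

\smallskip
\emph{Step 1: the construction.} Consider the pairs $(\delta,h)$ with
$0<\delta<1$ and $h=\delta^{1-H(g)}$ for some $g\in J$. This $g=g(\delta,h)$ is
unique, and $h>1$. We draw $(\delta,h)$ with density
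\begin{equation}\label{dens}
 w(g)\,\delta^{g-1}
\end{equation}
on this set, where $w$ is a positive continuous function on $J$. Given
$(\delta,h)$, the offspring law is $\mathrm{LF}(1-\delta,\delta h)$ and the
immigration law is Poisson with mean $\delta$. The conditional mean of $X_0$ is
$1$. With $a=1-\delta$, its conditional variance is
\[
 \frac{2a\delta h+a\delta+\delta}{1-a^2}\leq1+h .
\]

We now choose $w$. For $\gamma\in J$ and $x,z>0$ put
\[
 f_{\gamma,\kappa}(x,z):=
 \min\{1,\ zx^{1-H(\gamma)}(1\wedge x^{-1})\}\;x^{\gamma-H(\gamma)}z^{-\kappa}.
\]
Let $\eta:=H(\gamma)-\gamma/\kappa$. If $(\kappa,\eta)\in\mathbb D$, then
integration in $z$ and then in $x$ gives
\begin{equation}\label{fint}
 \iint f_{\gamma,\kappa}\,\dd x\,\dd z=\frac1{(2-\kappa)(\kappa-1)}
 \Big(\frac1{\kappa(1-\eta)}+\frac1{\kappa\eta-1}\Big).
\end{equation}

Let $J_1\subset J_2\subset\cdots$ be non-degenerate compact intervals with
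union $J$, and let $J_0:=\emptyset$. For $\gamma\in J_i$, let $\kappa'$ and
$\kappa''$ be the infimum and the supremum of $\kappa$ over the chords joining
$\gamma$ to other points of $J_i$. Put
$f^{(i)}_\gamma:=f_{\gamma,\kappa'}+f_{\gamma,\kappa''}$. By admissibility and
\eqref{fint}, there is $B_i<\infty$ with $\iint f^{(i)}_\gamma\leq B_i$ for all
$\gamma\in J_i$.

In the variables $u=\log(1/\delta)$ and $u'=\log h$, the set $\{g\in J_i\}$
lies in a cone $0<u'<Cu$, and
\[
 \delta^{g-1}\,\dd\delta\,\dd h=\ee^{-u(1+g-H(g))}\,\dd u\,\dd u' .
\]
So this measure is finite on $\{g\in J_i\}$. After multiplication by $h$, the
exponent becomes $-u(2+g-2H(g))$, and the measure is still finite if
$H(g)<1+g/2$ on $J$. Increase $B_i$ so that it bounds the first mass, and also
the second one in that case.

Choose $w$ with $w\leq2^{-i}/B_i$ on $J_i\setminus J_{i-1}$. Then multiply it
by the constant that makes \eqref{dens} a probability density. If
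$H(g)<1+g/2$ on $J$, then $\EE h<\infty$, so $X_0$ has finite variance.

\smallskip
\emph{Step 2: convergence.} Fix $\gamma\in J$. Write $H=H(\gamma)$, $A=n^H$ and
$N=\lfloor n^\gamma\rfloor$. Let $\Lambda_n=\Lambda_n(\delta,h)$ be the
quantity \eqref{formula}. Since $\lambda=\delta$, we have
$0\leq\Lambda_n\leq Cn^{1-H}\to0$ uniformly. Hence the Laplace exponent of
$S^{(N,n)}/A$ is
\[
 N\log\EE\ee^{\Lambda_n}=(1+o(1))\,n^\gamma\EE\Lambda_n .
\]

Substitute $\delta=x/n$ and $h=z\delta^{1-H}$. Then $z=\delta^{H-H(g)}$. For
$z\neq1$ this gives $\delta^{g-\gamma}=z^{-\kappa_n}$, where $1/\kappa_n$ is
the slope of the chord between $\gamma$ and $g$. Therefore
\begin{equation}\label{int}
 n^\gamma\EE\Lambda_n=
 \iint n^{H-1}\Lambda_n\;w(g)\,x^{\gamma-H}z^{-\kappa_n}\,\dd x\,\dd z .
\end{equation}

Each fixed $(x,z)$ with $z\neq1$ lies in the domain of integration for large
$n$. Moreover $g\to\gamma$, from the right if $z>1$ and from the left if $z<1$.
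Let $\kappa_\pm$ be the reciprocals of the right and left derivatives of $H$ at
$\gamma$. Then $\kappa_n\to\kappa(z)$, where $\kappa(z):=\kappa_+$ for $z>1$
and $\kappa(z):=\kappa_-$ for $z<1$.

Put $M=\delta h$ and $\rho=n^{1-H}$. For fixed $(x,z)$ we have
$\delta/M\to0$, $\rho\to0$ and $nM\rho=zx^{2-H}$. By Lemma \ref{LF},
$R(v)\sim Mv^2$ uniformly in $0<v\leq C\rho$. Also
$G(v)\leq\delta v^2/2=o(Mv^2)$. Lemma \ref{limrec} with $s=1/n$ now gives
\[
 n^{H-1}\Lambda_n\to zx^{2-H}Q_1(x,zx^{2-H};\varphi)
 =z^{-1}x^{2-H}Q_1(x,x^{2-H};z\varphi).
\]
The equality follows on multiplying \eqref{ode} by $z$.

For domination, note that $\max_lv_l\leq C\rho\leq1$ for large $n$, whatever
$(\delta,h)$ is. Since $M\geq\delta$, Lemma \ref{LF} gives
$R(v_l)+G(v_l)\leq6Mv_l^2$. Together with \eqref{formula} and \eqref{vb}, this
yields
\[
 n^{H-1}\Lambda_n\leq C\min\{1,\ zx^{1-H}(1\wedge x^{-1})\}.
\]
If $\gamma\in J_{i_0}$, the integrand in \eqref{int} is therefore at most
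\[
 C\Big(f_\gamma^{(i_0)}+\sum_{i>i_0}2^{-i}f_\gamma^{(i)}/B_i\Big),
\]
which is integrable. By Lemma \ref{cont}, the convergence \eqref{limexp} holds,
and $V^\gamma$ has Laplace exponent
\begin{equation}\label{Psi}
 \Psi(\varphi)=\int_0^\infty\Theta(z\varphi)z^{-\kappa(z)-1}\,\dd z,
\end{equation}
where
\[
 \Theta(\varphi):=w(\gamma)\int_0^\infty Q_1(x,x^{2-H};\varphi)\,
 x^{\gamma+2-2H}\,\dd x .
\]

The same domination shows that $\Psi(\theta\mathbf1_{(t,t']})\to0$ as
$t'-t\to0$ with $t'$ bounded. Taking $\theta=1$ and $\theta=2$, we get
$\exp\{V^\gamma_t-V^\gamma_{t'}\}\to1$ in $L^2$. So $V^\gamma$ is
stochastically continuous.

\smallskip
\emph{Step 3: the type of the limit.} By \eqref{fint}, the integrals
\[
 I_\pm:=\int_0^\infty\Theta(z\varphi)z^{-\kappa_\pm-1}\,\dd z
\]
are finite. They are positive if $\varphi\not\equiv0$.

Suppose that $\kappa_+=\kappa_-=\kappa$. Then
$\Psi(\theta\varphi)=\theta^\kappa\Psi(\varphi)$, so $V^\gamma$ is strictly
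$\kappa$-stable and $V^\gamma_1$ is non-degenerate. For $u>0$, replace $y(t)$
by $u^{H-1}y(ut)$ and $x$ by $ux$ in \eqref{ode}. This gives
$\Theta(\varphi(\cdot/u))=u^{-\gamma}\Theta(u^H\varphi)$. Hence
$\Psi(\varphi(\cdot/u))=\Psi(u^{H-\gamma/\kappa}\varphi)$, which is the
asserted self-similarity.

Suppose that $\kappa_+\neq\kappa_-$, and let $\varphi=\mathbf1_{(0,1]}$. By
\eqref{Psi},
\[
 \Psi(\theta\varphi)=
 \int_0^\theta\Theta(z\varphi)\Big(\frac\theta z\Big)^{\kappa_-}\frac{\dd z}z
 +\int_\theta^\infty\Theta(z\varphi)\Big(\frac\theta z\Big)^{\kappa_+}
  \frac{\dd z}z .
\]
The first integral does not decrease if $\kappa_-$ is replaced by
$\kappa_+\vee\kappa_-$, so it is $o(\theta^{\kappa_+})$ as $\theta\to0$. The
second does not decrease if $\kappa_+$ is replaced by $\kappa_+\wedge\kappa_-$,
so it is $o(\theta^{\kappa_-})$ as $\theta\to\infty$. Thus
\[
 \Psi(\theta\varphi)\sim I_+\theta^{\kappa_+}\quad(\theta\to0),\qquad
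 \Psi(\theta\varphi)\sim I_-\theta^{\kappa_-}\quad(\theta\to\infty).
\]
If a stable or degenerate law has a finite Laplace transform on $(0,\infty)$,
its logarithm has the form $b_1\theta+b_2\theta^\kappa$ or
$b_1\theta+b_2\theta\log\theta$; see \cite[Section 1.2]{ST}. Neither form has
the above asymptotics with distinct $\kappa_\pm\in(1,2)$. So $V^\gamma_1$ is
non-degenerate and not stable.
\proofend

\noindent{\bf Proof of Corollary \ref{char}.}
Theorem \ref{count} shows that (a) implies (b).

Let $E$ be countable. Choose a measure $\vartheta$ on $(0,\infty)$ that charges
every open interval, has $E$ as its set of atoms, and satisfies
$\int(1+g)\,\vartheta(\dd g)\leq1/10$. Put
\[
 H(\gamma):=1+\tfrac35\gamma+\int(\gamma-g)^+\,\vartheta(\dd g),
 \qquad\gamma>0 .
\]
The chord of $(\gamma-g)^+$ over $[\gamma',\gamma'']$ has slope in $[0,1]$ and
intercept in $[-g,0]$. The intercept equals $-g$ if $g\leq\gamma'$. So the
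corresponding chord of $H$ satisfies
\[
 \frac35\leq\frac1\kappa\leq\frac7{10},\qquad
 \frac9{10}\leq\eta\leq1-\int_{(0,\gamma']}g\,\vartheta(\dd g).
\]
The function $H$ is strictly convex, so it has one-sided derivatives and is
admissible on $(0,\infty)$. It fails to be differentiable exactly on $E$. Now
apply Theorem \ref{real}.
\proofend

\appendix
\vspace*{5mm}
\noindent{\bf\Large Appendices}

\section{A continuity theorem for Laplace transforms}\label{AppA}

We need the following variant of the classical continuity theorem.

\begin{Lem}\label{cont}
Let $U_n$ be integrable random vectors in $\RR^r$ with mean zero. Suppose that
$\EE\ee^{-\langle\theta,U_n\rangle}$ has a finite limit for every
$\theta\in[0,\infty)^r$. Then $U_n$ converges in law, and the limit law is the
only law whose Laplace transform on $[0,\infty)^r$ is this limit.
\end{Lem}

\noindent{\bf Proof.}
Each coordinate satisfies
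$\EE|U_{n,i}|=2\EE U_{n,i}^-\leq2\EE\ee^{-U_{n,i}}$, so the sequence is tight.
The hypothesis at $2\theta$ makes $\ee^{-\langle\theta,U_n\rangle}$ uniformly
integrable. Hence every limit point has the limiting Laplace transform. A law
is determined by its Laplace transform on any open set on which that transform
is finite.
\proofend

\section{Scaling limits of the recursion}\label{AppB}

Passing from \eqref{rec} to a differential equation is the classical route from
Galton--Watson processes to continuous state branching processes; see
\cite{KW}. We need it for three different ratios of the time scale $n$ to the
relaxation time $1/\delta$.

\begin{Lem}\label{limrec}
For each $n$, let $(v_l)$ solve \eqref{rec} with the weights $\varphi(k/n)/A$,
for an offspring law with mean $1-\delta$ and function $R$. The quantities $A$,
$\delta$ and $R$ may depend on $n$. Let $s=s_n\to0$ and
$\rho:=(n\wedge s^{-1})/A$. Suppose that
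\[
 \frac\delta s\to x>0,\qquad\frac{R(\rho y)}{s\rho}\to\sigma y^p
 \quad\text{locally uniformly in }y\geq0,
\]
and that either $ns\to\tau\in\{0,\infty\}$ or $ns=\tau=1$. Then the numbers
$y_l:=v_l/\rho$ are bounded uniformly in $l$ and $n$, and
\[
 \frac1{n\vee s^{-1}}\sum_{l\in\ZZ}y_l^p\to Q_\tau(x,\sigma;\varphi).
\]
\end{Lem}

\noindent{\bf Proof.}
Boundedness follows from \eqref{vb}. Put
\[
 m_n(y):=\frac\delta s\,y+\frac{R(\rho y)}{s\rho},\qquad
 F_n(y):=y-s\,m_n(y)=-\frac1\rho\log\EE\ee^{-\rho y\xi}.
\]
Then $m_n\to m$ locally uniformly. The function $F_n$ is concave and
non-decreasing, with $F_n(0)=0$ and $F_n'(0)=1-\delta$. So it is Lipschitz with
constant $1-\delta$. The recursion becomes
\begin{equation}\label{recy}
 y_l=(s\vee n^{-1})\,\varphi(l/n)+F_n(y_{l+1}).
\end{equation}
In particular,
\begin{equation}\label{tail}
 y_l\leq C(1-\delta)^{|l|},\qquad l\leq0 .
\end{equation}

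\emph{Case $\tau=\infty$.} Let $y^*:=m^{-1}(\theta_i)$. For
$l/n\in(t_{i-1},t_i]$, equation \eqref{recy} gives
\[
 |y_l-y^*|\leq(1-\delta)|y_{l+1}-y^*|+s\,|m_n(y^*)-\theta_i| .
\]
By iteration, $|y_l-y^*|\leq C(1-\delta)^{\lfloor nt_i\rfloor-l}+o(1)$,
uniformly in these $l$. The geometric terms here and in \eqref{tail} sum to
$O(1/\delta)=o(n)$. Hence
\[
 \frac1n\sum_ly_l^p\to\sum_{i=1}^r(t_i-t_{i-1})\,m^{-1}(\theta_i)^p .
\]

\emph{Case $\tau=1$.} The solution of \eqref{ode} is bounded and Lipschitz.
Integrating \eqref{ode} over $[l/n,(l+1)/n]$ shows that the numbers $y(l/n)$
satisfy \eqref{recy} up to an error. This error is $o(1/n)$ uniformly in $l$,
except at a bounded number of indices next to the jumps of $\varphi$, where it
is $O(1/n)$.

Since $F_n$ is a contraction, the errors at most add up. Thus
\[
 \sup_{l\geq-Tn}|y_l-y(l/n)|\to0\qquad\text{for every }T>0 .
\]
By \eqref{tail}, $\limsup_n n^{-1}\sum_{l<-Tn}y_l^p\leq C\ee^{-pxT}$. Letting
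$T\to\infty$ proves the claim.

\emph{Case $\tau=0$.} Summing \eqref{recy} over $l\geq1$ gives
\[
 y_1=\frac1n\sum_l\varphi(l/n)+O(ns)\to\bar\varphi .
\]
The terms with $l\geq1$ contribute $O(ns)\to0$ to $s\sum_ly_l^p$. For $l\leq0$,
compare $y_l$ with $y((l-1)s)$ as in the previous case, where now $y'=m(y)$ on
$(-\infty,0]$ and $y(0)=\bar\varphi$. This yields
\[
 s\sum_ly_l^p\to\int_{-\infty}^0y(t)^p\,\dd t
 =\int_0^{\bar\varphi}\frac{y^p}{m(y)}\,\dd y .
\]
\proofend

\section{Estimates for the particular laws}\label{AppC}

For $u\geq0$ and $1<p\leq2$ we have $\ee^{-u}-1+u\leq u^p$. Together with
$\log z\leq z-1$, this gives $G(v)\leq v^p\EE\vare^p$.

In the heavy-tailed example, put
\[
 \omega(v):=\EE(\ee^{-v\chi}-1+v\chi)
 =\int_0^\infty(1-\ee^{-u})\PP(\chi>u/v)\,\dd u .
\]
Then $\omega(v)\leq Cv^p$ for all $v>0$. By dominated convergence,
$\omega(v)\sim c_0\Gamma(2-p)(p-1)^{-1}v^p$ as $v\downarrow0$. Moreover,
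\[
 R_a(v)=av+\log(1-av+a\omega(v)).
\]
Hence $R_a\leq\omega$, and $R_a(v)=a\omega(v)+O(v^2)$ as $v\downarrow0$,
uniformly in $a$. This proves (A1) and (A2) with $q=1$.

\begin{Lem}\label{LF}
For the law $\mathrm{LF}(1-\delta,M)$ with $M\geq\delta$, we have
$R(v)\leq5Mv^2$ for $0\leq v\leq1$. Further, $R(v)\sim Mv^2$ if $\delta\to0$,
$\delta/M\to0$ and $(1+M)v\to0$.
\end{Lem}

\noindent{\bf Proof.}
Let $a=1-\delta$. The $k$-th factorial moment of $\xi$ is $k!\,aM^{k-1}$, so
\[
 \EE(\xi-1)^2=2aM+\delta,\qquad\EE\xi(\xi-1)^2=6aM^2+2aM .
\]
The number $R''(v)$ is the variance of $\xi$ under the law tilted by
$\ee^{-v\xi}$, and the tilted mean is $a-R'(v)$. Therefore
\[
 R''(v)=\frac{\EE\big((\xi-1)^2\ee^{-v\xi}\big)}{\EE\ee^{-v\xi}}
 -(\delta+R'(v))^2 .
\]
Since $\ee^{-v}\leq\EE\ee^{-v\xi}\leq1$, we get $R''\leq3\ee M\leq9M$ on
$[0,1]$. As $R(0)=R'(0)=0$, this proves the first claim, and it also gives
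$0\leq R'(v)\leq9Mv$.

Under the conditions of the second claim, the fraction above equals
\[
 (1+O(v))\big(2aM+\delta+O(vM(1+M))\big)\sim2M,
\]
and the squared term is $o(M)$. So $R''\sim2M$ uniformly on $[0,v]$, and it
remains to integrate twice.
\proofend

In the overdispersed example $M=\delta^{1-d}\geq1$. For $v\geq1$ we have
$R(v)\leq v\leq Mv^2$, and $v\leq C'\delta^d$ implies $Mv\leq C'\delta$. So
Lemma \ref{LF} gives (A1) and (A2) with $p=2$, $q=d$ and $c=1$.

\end{document}
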